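# A Cube-Root Limit for Online Sparse Bayesian Learning with Generic Matrices at High SNR

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how accurately the non-iterative online sparse Bayesian learning algorithm of Joseph and Murthy can learn the signal covariance from $K$ measurement vectors. We consider uncorrelated Gaussian sparse vectors and a fixed measurement matrix whose self Khatri–Rao product has full column rank. The scalar learning rates and the batch sizes may adapt to past data, and the output may be any convex combination of the iterates. For a generic matrix, a support no larger than the number of rows, and sufficiently small noise, the best mean squared error is of exact order $K^{-2/3}$. A moment estimator attains $K^{-1}$ from the same data. The loss is caused by a drift that fluctuations on the support induce off the support. At every noise level, we describe this drift by an explicit vector. If the vector has a positive entry, $K^{-2/3}$ is optimal among schedules with learning rates below a fixed constant. If all its entries are negative, a two-phase schedule attains $K^{-1}$ up to logarithmic factors.**

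***Index Terms*—Sparse Bayesian learning, online EM, multiple measurement vectors, lower bounds.**

## I. Introduction

Sparse Bayesian learning (SBL) recovers jointly sparse vectors by first estimating the variances of their entries [1], [2]. Joseph and Murthy [3] introduced an online version, called online M-SBL in the uncorrelated case, which makes one expectation-maximization (EM) update per batch of data. Their convergence analysis gives no rate. They fitted power laws to the simulated mean squared error (MSE), with exponents between $0.43$ and $1.69$ depending on the settings. They also reported faster convergence with learning rates that decay too slowly for their theory. This raises the question of how much tuning can achieve.

The closest general result is due to Cappé and Moulines [4]. They showed that online EM with Polyak–Ruppert averaging [5] attains the rate of maximum likelihood. However, their parameter set is open and the iterates must stay away from its boundary, whereas a sparse variance vector lies on the boundary. The support recovery guarantees in [6] concern offline M-SBL. The slow statistical rates of EM in [7] come from singular Fisher information, which does not occur here.

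Boundary effects have also been studied for mirror descent. The work in [8] gives upper bounds for stochastic schemes in terms of the local geometry, and [9] gives tight rates for deterministic schemes with logarithmic barriers. Neither gives a lower bound over adaptive schedules for a stochastic recursion, and we know of no such bound for online SBL.

Our contributions, all for uncorrelated Gaussian vectors and a fixed matrix that identifies the variances, are as follows:

- *Lower bound:* For generic matrices at high signal-to-noise ratio (SNR), with sparsity at most the number of rows, no choice of learning rates in $[0,1]$, batch sizes and averaging weights gives MSE $o(K^{-2/3})$ (Theorem 1).
- *Matching schedule:* The learning rate $K^{-1/3}$ with uniform averaging gives MSE $O(K^{-2/3})$, at every SNR and from every positive initialization (Theorem 2).
- *Sign criterion:* For small learning rates, the signs of an explicit vector decide between the exponents $2/3$ and $1$, apart from a borderline case (Theorem 3). Both exponents occur for a single $2\times3$ matrix.

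Several ideas in the proofs are borrowed. A bias proportional to the step size is well known in stochastic gradient descent [10], as is noise-induced drift along slow directions [11]. We use perturbed test functions [12], and a Lyapunov argument of the kind developed for variationally coherent problems [13]. What is new is the computation of this drift for SBL and the proof that adaptive schedules cannot avoid it.

*Notation:* Subscripts select entries, subvectors and submatrices. The $i$th column of $A$ is $a_i$, and $A_S$ consists of the columns indexed by $S$. The symbols $\odot$, $\circ$ and $\dagger$ denote the Khatri–Rao product, the entrywise product and the pseudoinverse. We write $\Gamma=\mathrm{Diag}\{\gamma\}$, and $\Delta$ for the change in one update. A superscript $*$ indicates evaluation at the true parameter. Positive constants $c,C$ may change between lines. They may depend on the model, the initialization and fixed accuracy parameters, but not on $K$ or the schedule. Constants written $C_*$ depend only on the model.

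## II. Problem Setup and Background

We observe $y_k=Ax_k+w_k$, where $A\in\mathbb R^{m\times N}$, under the following assumptions.

(A1) The vectors $x_k\sim\mathcal N(0,\Gamma^*)$ and $w_k\sim\mathcal N(0,\sigma^2I)$, with $\sigma>0$, are all independent.

(A2) $\mathrm{Rank}\{A\odot A\}=N$.

(A3) The support $S$ of $\gamma^*$ and its complement $T$ are nonempty. The initialization $\gamma(0)$ is a fixed vector with positive entries.

Any positive definite noise covariance reduces to (A1) by whitening. Assumption (A2) is the identifiability condition of [3]. Positivity of $\gamma(0)$ is needed because the recursion never changes a zero entry.

### A. The Online M-SBL Recursion

For $\gamma\in\mathbb R_+^N$, let $\delta=\gamma-\gamma^*$, $\rho=\min\{\|\delta\|,1\}$, and
$$\Sigma=\sigma^2I+A\Gamma A^{\mathsf T},\qquad G=A^{\mathsf T}\Sigma^{-1}A,\qquad F=A^{\mathsf T}\Sigma^{-1}\Sigma^*\Sigma^{-1}A .$$
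The posterior mean of $x$ is $\Gamma A^{\mathsf T}\Sigma^{-1}y$, and its covariance is $P=\Gamma-\Gamma G\Gamma$. An update with learning rate $b\in[0,1]$ reads $n$ new vectors and moves $\gamma$ a fraction $b$ of the way to their average posterior second moments [3, (33), (37)]:
$$\gamma_i^+=\gamma_i-b\gamma_i^2\xi_i,\qquad \xi_i=G_{ii}-\frac1n\sum_{t=1}^n\big(a_i^{\mathsf T}\Sigma^{-1}y_t\big)^2. \tag{1}$$
Given the past, $\xi_i=G_{ii}-F_{ii}\chi_i$, where $n\chi_i$ is chi-squared with $n$ degrees of freedom. Moreover,
$$g\triangleq\mathbb E\xi=\mathrm{Diag}\{G-F\}=(G\circ G)\delta,\qquad \mathbb E\xi_i\xi_q=g_ig_q+2F_{iq}^2/n. \tag{2}$$
The matrix $H=G^*\circ G^*$ is twice the Fisher information. It is positive definite by (A2), since $v^{\mathsf T}Hv=\|\Sigma^{*-1/2}A\,\mathrm{Diag}\{v\}A^{\mathsf T}\Sigma^{*-1/2}\|_F^2$.

### B. Schedules and Estimates

A *schedule with budget $K$* chooses the learning rate $b_l$ and batch size $n_l$ of the $l$th update before reading that batch. It reads at most $K$ vectors in total. Its choices may depend on all earlier data, on independent randomness, on $K$, and even on $\gamma^*$. We pad it with idle updates ($b_l=0$, $n_l=1$), so that the iterates are $\gamma(0),\dots,\gamma(K)$ and $\sum_l n_l\le2K$.

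An *estimate* $\hat\gamma$ is a convex combination of the iterates, with arbitrary data-dependent weights. This includes the last iterate, the best iterate and Polyak–Ruppert averages.

## III. Convergence Rate Analysis

We say that a class of schedules obeys the *cube-root bound* if there are $c,C$ such that, for every $K$ and every schedule in the class with budget $K$,
$$\mathbb P\Big\{\min_{0\le l\le K}\|\gamma_T(l)\|_1\ge cK^{-1/3}\Big\}\ge1-Ce^{-K^{1/3}}. \tag{3}$$
The iterates are nonnegative and $\gamma_T^*=0$. Hence (3) gives $\mathbb E\|\hat\gamma-\gamma^*\|^2\ge cK^{-2/3}$ for every estimate and all large $K$.

**Theorem 1.** *Assume (A1)–(A3). Suppose that $A_S$ has full column rank and that $A_S^\dagger A_T$ has no zero entry. There is $\sigma_0=\sigma_0(A,\gamma^*)>0$ such that, for each $\sigma\in(0,\sigma_0]$, the class of all schedules obeys the cube-root bound.*

*Proof:* See Appendix B. ■

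**Theorem 2.** *Assume (A1)–(A3). With $b_l=K^{-1/3}$, $n_l=1$ and $\hat\gamma=K^{-1}\sum_{l<K}\gamma(l)$,*
$$\mathbb E\|\hat\gamma-\gamma^*\|^2\le CK^{-2/3}.$$

*Proof:* See Appendix D. ■

These results have the following consequences.

- If $|S|\le m$ and $N\le m(m+1)/2$, almost every $A$ satisfies (A2) and the matrix conditions of Theorem 1. The optimal MSE is then $\Theta(K^{-2/3})$ on each fixed instance with $\sigma\le\sigma_0$. On these instances, a fitted exponent above $2/3$ can only be transient.
- The loss is due to the recursion. The estimator $(A\odot A)^\dagger\mathrm{vec}\{K^{-1}\sum_k y_ky_k^{\mathsf T}-\sigma^2I\}$ is an average of independent unbiased terms, so its MSE is $O(1/K)$.
- The rates carry over to signal recovery. Using $\gamma$ in place of $\gamma^*$ on a new measurement adds $\|(\Gamma A^{\mathsf T}\Sigma^{-1}-\Gamma^*A^{\mathsf T}\Sigma^{*-1})\Sigma^{*1/2}\|_F^2$ to the reconstruction MSE. This is at most $C\rho^2$, by smoothness and Lemma 1(d) below. Multiplying the matrix on the left by $A$ shows that it is at least $c\|\Sigma^{-1}-\Sigma^{*-1}\|_F^2\ge c\rho^2$.

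We next identify the cause of the loss at an arbitrary SNR. Define
$$W=H_{TS}H_{SS}^{-1},\qquad M=H_{TT}-WH_{ST}\succ0,\qquad \beta=W\,(\gamma_i^*H_{ii})_{i\in S},$$
and let $\theta_i=1/\gamma_i$. A sum over the *window* $(k,l]$ runs over the updates $k<t\le l$, with functions of $\gamma$ evaluated at $\gamma(t-1)$. Given a radius $r\in(0,1)$, we attach to each window the sums
$$\tau=\sum b_t,\qquad Q=\sum b_t^2/n_t,\qquad p=\sum b_t\gamma_T\,1\{\rho\le r\}.$$

**Proposition 1.** *Assume (A1)–(A3). For each $\eta>0$, there are $r\in(0,1)$ and $b_0>0$, independent of $\gamma(0)$, with the following property. If all $b_l\le b_0$ and $u\ge1+\log K$, then with probability at least $1-CKe^{-u}$, every window satisfies*
$$\|\theta_T(l)-\theta_T(k)-Mp+2Q\beta\|_\infty\le\eta(\|p\|_1+Q)+Cu. \tag{4}$$

*Proof:* See Appendix C. ■

To interpret (4), suppose that the entries of $\gamma_T$ are of size $\varepsilon$ and that $\beta_j>0$. An update raises $\theta_j$ by at most order $b\varepsilon$ through the mean field, and lowers it by order $b^2/n$ through the noise. The largest net gain is of order $\varepsilon^2$ per measurement. Raising $\theta_j$ by $1/\varepsilon$ therefore takes order $\varepsilon^{-3}$ measurements. When $\beta_j<0$, the noise helps.

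**Theorem 3.** *Assume (A1)–(A3). There is $b_0=b_0(A,\sigma,\gamma^*)>0$ such that the following hold.*

*(i) If $\max_j\beta_j>0$, the schedules with all $b_l\le b_0$ obey the cube-root bound.*

*(ii) Suppose $\max_j\beta_j<0$. Take $n_l=1$, with $b_l=b_0$ for $l\le K_1=\lfloor K/2\rfloor$ and $b_l=K^{-1/2}$ afterwards. For $K\ge2$, the average of $\gamma(K_1),\dots,\gamma(K-1)$ has MSE at most $C(\log K)^4/K$.*

*Proof:* See Appendix D. ■

Unless $A_S^{\mathsf T}A_T=0$, case (i) holds whenever an estimator that knows $\gamma^*$ recovers each active entry with an MSE below half its variance.

**Proposition 2.** *Assume (A1)–(A3). If $P^*_{ii}<\gamma_i^*/2$ for all $i\in S$, then $\beta_j>0$ for every $j\in T$ with $A_S^{\mathsf T}a_j\ne0$.*

*Proof:* The matrix $U=\Gamma_S^{*1/2}G^*_{SS}\Gamma_S^{*1/2}$ satisfies $0\preceq U\preceq I$ and $U_{ii}=1-P_{ii}^*/\gamma_i^*>1/2$. Hence
$$\sum_{q\ne i}U_{iq}^2=(U^2)_{ii}-U_{ii}^2\le U_{ii}-U_{ii}^2<U_{ii}^2 .$$
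Write $H_{SS}^{-1}(\gamma_i^*H_{ii})_{i\in S}=\Gamma_S^*z$. Then $\sum_qU_{iq}^2z_q=U_{ii}^2$. Equivalently, $(I+E)z=\mathbf 1$ for a nonnegative matrix $E$ with row sums below one. Thus $z=\sum_{k\ge0}E^{2k}(\mathbf 1-E\mathbf 1)$ has positive entries. Finally, $\beta_j=\sum_{i\in S}G_{ij}^{*2}\gamma_i^*z_i$, and $G^*_{Sj}=(\sigma^2I+A_S^{\mathsf T}A_S\Gamma_S^*)^{-1}A_S^{\mathsf T}a_j\neq0$. ■

For an infinite run, let $d_K$ be the least value of $\|\gamma_T(l)\|_1$ among the iterates computed from the first $K$ vectors.

**Corollary 1.** *Assume (A1)–(A3) and $\max_j\beta_j>0$. On the event $b_l\to0$, almost surely $\liminf_K K^{1/3}d_K>0$. If the $b_l$ are deterministic and $\sum_l b_l^2<\infty$, then $K^{1/4}d_K\to\infty$ almost surely.*

*Proof:* See Appendix D. ■

Thus, on these instances, the square summability required in [3, (36)] rules out the optimal rate.

## IV. An Example

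Both cases of Theorem 3 occur for the same matrix and noise level. Let
$$A=\begin{bmatrix}1&1&1\\0&1&-1\end{bmatrix},\qquad \sigma=1,\qquad\gamma^*=(t,1,0),\quad t>0.$$
Assumption (A2) holds, and direct computation gives
$$(3+2t)\,(G^*_{11},G^*_{12},G^*_{22},G^*_{13},G^*_{23})=(2,\,1,\,2+t,\,3,\,-t).$$
It follows that $\beta$ is a positive multiple of
$$9(2+t)^2(4t-1)+4t^2\big((2+t)^2-t\big).$$
This is positive for $t\ge1/4$, where the optimal MSE with small learning rates is $\Theta(K^{-2/3})$. It is negative for $t\le1/5$, where $O((\log K)^4/K)$ is attainable. Weakening one source therefore improves the exponent.

## V. Conclusions

For uncorrelated Gaussian vectors and generic matrices at high SNR, as specified in Theorem 1, the best MSE of online M-SBL is of order $K^{-2/3}$. Improving it requires a change beyond tuning and averaging. Our lower bounds do not cover pruning, extrapolation of the iterates, or separate learning rates for different entries. We have not tracked the dependence of the constants on the dimensions. We also leave open the case $\max_j\beta_j=0$, large learning rates outside the setting of Theorem 1, and the optimal rate for correlated vectors.

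## Appendix A: Preliminary Bounds

Dividing $A$ and $y$ by $\sigma$ leaves $G$, $F$ and (1) unchanged. We therefore set $\sigma=1$, except in Lemma 1(d) and Lemma 3. Expectations of one-step quantities are conditional on the past. We take $u\ge1+\log K$, and *w.h.p.* means with probability at least $1-CKe^{-u}$. Constants do not depend on $u$.

Suppose that an adapted sequence satisfies $\mathbb Ee^{\lambda Z_t}\le1$ for a fixed $\lambda>0$. The maximal inequality for nonnegative supermartingales, with a union bound over $k$, shows that w.h.p.
$$\sum_{k<t\le l}Z_t\le u/\lambda\quad\text{for all windows}. \tag{5}$$
We also use the following bounds, which are uniform in $n\ge1$ and $s\in\mathbb R$:
$$\mathbb E\big[(\chi_i-1)^2e^{|\chi_i-1|/8}\big]\le C/n,\qquad \mathbb P\{|\chi_i-s|\ge c/\sqrt n\}\ge1/2. \tag{6}$$
The first follows by Cauchy–Schwarz from $\mathbb E(\chi_i-1)^4\le C/n^2$ and $\mathbb Ee^{\chi_i/4}\le\sqrt2$. The second follows from the central limit theorem for large $n$, and from uniform continuity of the distribution function for each remaining $n$.

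**Lemma 1.** *For all $\gamma\in\mathbb R_+^N$:*

*(a) $G_{ii}\le\|a_i\|^2/(1+\gamma_i\|a_i\|^2)$ and $F_{ii}\le\|\Sigma^*\|G_{ii}$.*

*(b) $\|g\|\le C_*\rho$ and $\delta^{\mathsf T}g\ge\rho^2/C_*$.*

*(c) If $\gamma_i>0$, then $\gamma_i^+>0$ and $\Delta\theta_i\le\|a_i\|^2$.*

*(d) $\|\Gamma A^{\mathsf T}\Sigma^{-1}\|$ is bounded uniformly in $\gamma$ and $\sigma$.*

*Proof:* Part (a) follows from $\Sigma\succeq I+\gamma_ia_ia_i^{\mathsf T}$ and $\Sigma^{-2}\preceq\Sigma^{-1}$. It implies (c), because $\gamma_i^+\ge\gamma_i(1-\gamma_iG_{ii})$.

The function $g$ is bounded, smooth and zero at $\gamma^*$, which gives the first bound in (b). The function
$$\delta^{\mathsf T}g=\|I-\Sigma^{-1/2}\Sigma^*\Sigma^{-1/2}\|_F^2$$
vanishes only at $\gamma^*$, and equals $\delta^{\mathsf T}H\delta+O(\|\delta\|^3)$ nearby. Its lower limit as $\|\gamma\|\to\infty$ is at least one, since an eigenvalue of $\Sigma^{-1/2}\Sigma^*\Sigma^{-1/2}$ tends to zero. This gives the second bound.

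Stewart's theorem [14] states that, for $B$ of full row rank, $\|\Lambda B^{\mathsf T}(B\Lambda B^{\mathsf T})^{-1}\|$ is bounded over all positive diagonal $\Lambda$. Taking $B=[A\;\,I]$ and $\Lambda=\mathrm{Diag}\{\gamma,\sigma^2\mathbf 1\}$ gives (d). Zero entries of $\gamma$ are covered by continuity. ■

**Lemma 2.** *If all $b_l\le\bar b\le1$, then w.h.p. $\max_l\|\gamma(l)\|_1\le C(1+\bar bu)$. In particular, $\mathbb E\max_l\|\gamma(l)\|^4\le C(1+\log K)^4$.*

*Proof:* Since $G_{ii}\ge c/(1+\|\gamma\|_1)$, we have $\sum_i\gamma_i^2G_{ii}\ge c(\|\gamma\|_1-1)$. Let $Y$ be one plus the batch average of $\|y_t\|^2$. By (1) and Lemma 1(d),
$$\Delta\|\gamma\|_1\le b(C_1Y-c\|\gamma\|_1).$$
By Jensen's inequality, there are $\lambda,C_2>0$, independent of $n$, with $\mathbb Ee^{sY}\le e^{C_2s}$ for $0\le s\le\lambda$. Thus (5) gives $\sum b(Y-C_2)\le\bar bu/\lambda$ on all windows.

Put $B=\max\{\|\gamma(0)\|_1,C_1C_2/c\}$. Summing from the last time at which $\|\gamma\|_1\le B$ yields $\|\gamma(l)\|_1\le B+C_1C_2+C_1\bar bu/\lambda$. Integrating the tail in $u$ gives the moment bound. ■

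## Appendix B: Proof of Theorem 1

We first compare the mean field off the support with that on the support. For $i\in S$ and $j\in T$, let
$$\mu_i=\frac{2\gamma_i^2}{\gamma_i^*(\gamma_i+\gamma_i^*)},\qquad \mathcal E_j=\sum_{i\in S}W_{ji}\mu_ig_i-g_j .$$

**Lemma 3.** *Under the matrix conditions of Theorem 1, for each sufficiently small $\sigma$, all entries of $W$ are positive and, for all positive $\gamma$,*
$$\mathcal E_j\ge c\min\{\|\delta_S\|^2,1\}-C\|\gamma_T\|_\infty .$$

*Proof:* First let $\gamma_T=0$. Put $J=\Gamma_S+\sigma^2(A_S^{\mathsf T}A_S)^{-1}$ and $v=A_S^\dagger a_j$. The identity $A_S^{\mathsf T}\Sigma^{-1}=J^{-1}A_S^\dagger$ gives $G_{SS}=J^{-1}$, $G_{Sj}=J^{-1}v$, and
$$\begin{aligned}g_j&=v^{\mathsf T}J^{-1}v-v^{\mathsf T}J^{-1}J^*J^{-1}v,\\ \mu_ig_i&=\frac{\mu_i}{\gamma_i}(\Gamma_SJ^{-1})_{ii}-\frac{\mu_i}{\gamma_i^2}(\Gamma_SJ^{-1}J^*J^{-1}\Gamma_S)_{ii}.\end{aligned} \tag{7}$$
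The ratios $\mu_i/\gamma_i$ and $\mu_i/\gamma_i^2$ are bounded. For positive $\gamma_S$, these expressions and $W$ extend smoothly to $\sigma=0$. There, $W_{ji}=v_i^2>0$ and
$$\mathcal E_j=\sum_{i\in S}v_i^2\frac{(\mu_i-1)\delta_i}{\gamma_i^2}\ge\sum_{i\in S}\frac{v_i^2\delta_i^2}{\gamma_i^*\gamma_i^2}\ge c\min\{\|\delta_S\|^2,1\}, \tag{8}$$
because $\mu_i-1=\delta_i(2\gamma_i+\gamma_i^*)/(\gamma_i^*(\gamma_i+\gamma_i^*))$. We extend the last bound to small $\sigma$ in three regions.

*Near $\gamma_S^*$.* For every $\sigma$, the function $\mathcal E_j$ and its gradient $(WH_{SS})_{jS}-H_{jS}$ vanish at $\gamma_S^*$. By (8) and continuity, its Hessian is uniformly positive definite on a fixed ball around $\gamma_S^*$ for all small $\sigma$.

*Some $\gamma_i<h$.* Set $s=v^{\mathsf T}J^{-1}v$. Cauchy–Schwarz and $J^*\succeq\Gamma^*_S$ give
$$s\ge\frac{v_i^2}{J_{ii}}\ge \frac{c}{h+\sigma^2},\qquad -g_j\ge \frac{s^2}{v^{\mathsf T}\Gamma_S^{*-1}v}-s .$$
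By Lemma 1(d), $\Gamma_SJ^{-1}=\Gamma_SA_S^{\mathsf T}\Sigma^{-1}A_S$ is bounded uniformly in $\gamma$ and $\sigma$. Hence the other terms of $\mathcal E_j$ are uniformly bounded for small $\sigma$. We can therefore fix $h$ so that $\mathcal E_j\ge1$ in this region for all small $\sigma$.

*The remaining points.* On $\{\min_i\gamma_i\ge h\}$, both $J^{-1}-\Gamma_S^{-1}$ and $\Gamma_SJ^{-1}-I$ tend to zero uniformly as $\sigma\to0$. By (7), $\mathcal E_j$ converges uniformly to its value at $\sigma=0$. That value is bounded away from zero outside the ball.

Finally, fix $\sigma$ and allow $\gamma_T\ne0$. We have $\partial_qg_i=2G_{iq}F_{iq}-G_{iq}^2$, so $|\partial_qg_i|\le CG_{ii}G_{qq}$. Since $G_{ii}$ and $\mu_iG_{ii}$ are bounded, $\mathcal E_j$ is uniformly Lipschitz in $\gamma_T$. ■

*Proof of Theorem 1:* For $j\in T$, define
$$\Phi_j=\theta_j+\sum_{i\in S}\frac{2W_{ji}}{\gamma_i^*}\log\Big(1+\frac{\gamma_i}{\gamma_i^*}\Big)\ \ge\ \theta_j .$$
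Let $\varepsilon$ be below a small constant, and consider an update from a state with $\|\gamma_T\|_\infty\le2\varepsilon$. Put $z_i=\Delta\gamma_i/(\gamma_i+\gamma_i^*)=-b\gamma_i^*\mu_i\xi_i/2$. The inequality $\log(1+z)\le z-\min\{z^2,1\}/4$ gives $\Delta\Phi_j\le U_1+U_2-U_3$, where
$$U_1=b\Big(\xi_j-\sum_{i\in S}W_{ji}\mu_i\xi_i\Big),\quad U_2=\frac{b^2\gamma_j\xi_j^2}{1-b\gamma_j\xi_j},\quad U_3=c\sum_{i\in S}\min\{z_i^2,1\}.$$
We bound their exponential moments for small $\lambda>0$.

- The variable $U_1$ has mean $-b\mathcal E_j$. Its centered part is $b$ times a combination of the $\chi_i-1$ with bounded coefficients. By (6) and Hölder's inequality, $\log\mathbb Ee^{\lambda U_1}\le-\lambda b\mathcal E_j+C\lambda^2b^2/n$.
- Since $b\gamma_j\xi_j\le2\varepsilon\|a_j\|^2\le1/2$, we have $0\le U_2\le\min\{4b\varepsilon\xi_j^2,|\xi_j|\}$. Hence $\log\mathbb Ee^{\lambda U_2}\le\lambda\mathbb E[U_2e^{\lambda U_2}]\le C\lambda b\varepsilon$.
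- Since $U_3$ is bounded and nonnegative, $\log\mathbb Ee^{-\lambda U_3}\le-\lambda\mathbb EU_3/2$.

If $\|\delta_S\|$ is below a small constant, then $\mu_iF_{ii}\ge c$ for $i\in S$, and (6) gives $\mathbb EU_3\ge cb^2/n$. Otherwise, Lemma 3 gives $b\mathcal E_j\ge cb-Cb\varepsilon$. As $\mathcal E_j\ge-C\varepsilon$ throughout, both cases yield
$$b\mathcal E_j+\mathbb EU_3/2\ge cb^2/n-Cb\varepsilon.$$
Hölder's inequality, with a sufficiently small fixed $\lambda$, now gives
$$\log\mathbb Ee^{\lambda\Delta\Phi_j}\le\lambda\big(Cb\varepsilon-cb^2/n\big)\le\lambda C_1\varepsilon^2n .$$
Apply (5) to $(\Delta\Phi_j-C_1\varepsilon^2n)1\{\|\gamma_T\|_\infty\le2\varepsilon\}$ for each $j$. We work on the resulting event, intersected with that of Lemma 2.

Take $2\varepsilon<\|\gamma_T(0)\|_\infty$, and suppose that $\|\gamma_T(l)\|_\infty\le\varepsilon$ for some $l$. Let $k-1$ be the last earlier time at which some $j\in T$ has $\gamma_j>2\varepsilon$. For that $j$, Lemmas 1(c) and 2 give $\Phi_j(\gamma(k))\le1/(2\varepsilon)+Cu$. Consequently,
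$$\frac1\varepsilon\le\Phi_j(\gamma(l))\le\frac1{2\varepsilon}+C\varepsilon^2K+Cu .$$
This is false for $u=3K^{1/3}$ and $\varepsilon=c_1K^{-1/3}$ with $c_1$ small. The exceptional probability is at most $CKe^{-3K^{1/3}}\le Ce^{-K^{1/3}}$, which proves (3). ■

## Appendix C: Proof of Proposition 1

We need a pathwise expansion for test functions and a localization lemma. Let $\omega_i=\gamma_i^2/(1+\gamma_i)$. Call a smooth function $f$ on $(0,\infty)^N$ *admissible* if:

1. $\omega^\alpha\partial^\alpha f$ is bounded for all multi-indices with $1\le|\alpha|\le3$;
2. $\big|\sum_{i,q}\gamma_i^2\gamma_q^2F_{iq}^2\partial_{iq}f-\kappa_f\big|\le C\rho$ for some number $\kappa_f$.

By Lemma 1(a), condition 1 makes the sum in condition 2 bounded, so condition 2 only needs checking near $\gamma^*$. It holds if $f$ extends smoothly to a neighborhood of $\gamma^*$. In that case, since $F^*=G^*$,
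$$\kappa_f=\sum_{i,q\in S}\gamma_i^{*2}\gamma_q^{*2}H_{iq}\,\partial_{iq}f(\gamma^*). \tag{9}$$
Write $\mathcal Lf=\sum_i\gamma_i^2g_i\partial_if$, which is bounded for admissible $f$. Direct differentiation shows that $\theta_i$ and $\log\gamma_i$ are admissible for every $i$, with
$$\mathcal L\theta_i=-g_i,\qquad\kappa_{\theta_i}=2\gamma_i^*H_{ii},\qquad\mathcal L\log\gamma_i=\gamma_ig_i .$$
Let $d=b\rho^2+b^2/n$, and let $D$ be its sum over a window.

**Lemma 4.** *For admissible $f$ and $\eta>0$, there is $b_0>0$, independent of $\gamma(0)$, such that if all $b_l\le b_0$, then w.h.p. every window satisfies*
$$\Big|f(\gamma(l))-f(\gamma(k))+\sum b\,\mathcal Lf-\kappa_fQ\Big|\le\eta D+Cu .$$

*Proof:* Put $\zeta=\max_i(1+\gamma_i)|\xi_i|$, so that $|\Delta\gamma_i|\le b\omega_i\zeta$. Lemma 1 gives $\zeta\le C(\rho+\max_i|\chi_i-1|)$. Hence $\mathbb E[\zeta^2e^{c\zeta}]\le C(\rho^2+1/n)$ by (6).

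For $b\le1/2$ we have $\gamma_i^+\ge\gamma_i/2$. Along the segment from $\gamma$ to $\gamma^+$, each $\omega_i$ thus stays above a quarter of its initial value. It follows that $|\Delta f|\le Cb\zeta$, and that the remainder of the second-order Taylor expansion is at most $Cb^3\zeta^3$. By (2),
$$\mathbb E\Delta f=-b\mathcal Lf+\kappa_fb^2/n+O(b^2\rho^2+b^2\rho/n+b^3/n).$$
The error is $O(\sqrt b\,d)$, because $d\ge2b^{3/2}\rho/\sqrt n$. For small $\lambda$, the inequality $e^x\le1+x+x^2e^{|x|}$ also gives
$$\log\mathbb Ee^{\pm\lambda(\Delta f-\mathbb E\Delta f)}\le C\lambda^2d.$$
None of these constants depends on $\gamma(0)$. Choose $\lambda$ and $b_0$ with $C(\lambda+\sqrt{b_0})\le\eta$, and apply (5) with both signs. ■

**Lemma 5.** *For each $r\in(0,1)$ there is $b_0>0$, independent of $\gamma(0)$, such that if all $b_l\le b_0$, then w.h.p., at all times and on all windows,*
$$\|\theta_S\|_\infty\le Cu,\qquad D\le C_*Q+Cu,\qquad\sum b\,1\{\rho>r\}\le rQ+Cu .$$

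*Proof:* Consider the cost used in [3], shifted to vanish at $\gamma^*$:
$$V=\mathrm{Tr}\{\Sigma^{-1}\Sigma^*\}-m-\log\det(\Sigma^{-1}\Sigma^*).$$
Its gradient is $g$, and its Hessian at $\gamma^*$ is $H$. It is positive away from $\gamma^*$ and tends to infinity with $\|\gamma\|$. Fix a smooth nondecreasing $\psi$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. Then $\rho^2/C_*\le\psi(V)\le C_*\rho^2$. For small $h>0$, let
$$X=\sum_{i\in S}\Big(\frac{\gamma_i^*}{\gamma_i}-1+\log\frac{\gamma_i}{\gamma_i^*}\Big)+\sum_{j\in T}\log\Big(1+\frac{\gamma_j}h\Big)+\frac{\psi(V)}{h^2}.$$
Every term is nonnegative and satisfies condition 1. Moreover,
$$\mathcal LX=\delta^{\mathsf T}g-\sum_{j\in T}\frac{h\gamma_jg_j}{\gamma_j+h}+\frac{\psi'(V)}{h^2}\sum_i\gamma_i^2g_i^2\ \ge\ \frac{\rho^2}{C_*}-C_*h\rho .$$
Thus there are constants $C_1,B$, independent of small $h$, such that $\mathcal LX\ge c\rho^2$ when $\rho\ge C_1h$, and $X<B$ when $\rho\le C_1h$. Also, $X\le B+1$ implies $\rho^2\le C_*(B+1)h^2$. Fix $h$ so that this implies $\rho\le r$.

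Let $Y=\phi(X)$, where $\phi$ is smooth and nondecreasing, vanishes on $[0,B]$, and has slope one on $[B+1,\infty)$. Then $Y$ is admissible, $\kappa_Y=0$ and $\mathcal LY\ge0$. On $\Omega=\{X>B+1\}$, which contains $\{\rho>r\}$, we have $\mathcal LY\ge c_1>0$. For any fixed $\eta\le c_1/2$, Lemma 4 gives
$$Y(\gamma(l))+c_1\sum b\,1_\Omega\le Y(\gamma(k))+\eta D+Cu. \tag{10}$$
Given $l$, let $k<l$ be the last time outside $\Omega$, or $k=0$ if there is none. On this window, $\sum b1_\Omega\ge\tau-1$ and $D\le2\tau$. Hence (10) gives $Y\le Cu$, and so $X\le Cu$, at all times. The first claim follows from $s-1-\log s\ge s/2-1$.

Next, let $L=\sum_{i\in S}\gamma_i^*\theta_i+\sum_{i=1}^N\log\gamma_i$. Then $\mathcal LL=\delta^{\mathsf T}g\ge\rho^2/C_*$. Along the run, $L\le X+C\le Cu$, and Lemma 1(c) gives $L\ge-N\log(CK)\ge-Cu$. Lemma 4, with a small accuracy parameter depending only on the model, now yields
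$$D-Q=\sum b\rho^2\le C_*Q+D/2+Cu .$$
This is the second claim. Substituting it into (10), with $\eta$ small enough, gives the third. ■

*Proof of Proposition 1:* Since $G=G^*-G^*\mathrm{Diag}\{\delta\}G^*+O(\|\delta\|^2)$, equation (2) gives
$$g_i=(H\delta)_i-2\sum_{q,q'}G^*_{iq}G^*_{qq'}G^*_{q'i}\,\delta_q\delta_{q'}+O(\|\delta\|^3).$$
Fix $j\in T$. For $\rho<1$, it follows that
$$g_j-(Wg_S)_j=(M\gamma_T)_j+\delta_S^{\mathsf T}B_j\delta_S+O(\rho^3+\rho\|\gamma_T\|_1),$$
where $B_j$ is symmetric. Its diagonal vanishes, because for $q\in S$,
$$(B_j)_{qq}=-2G^*_{qq}\big(H_{jq}-(WH_{SS})_{jq}\big)=0 .$$

We cancel the quadratic term with a correction. Let $\Lambda=\Gamma_S^{*2}$. The eigenvalues of $\Lambda H_{SS}$ are positive, so the Lyapunov equation
$$\Xi\Lambda H_{SS}+H_{SS}\Lambda\Xi=B_j$$
has a symmetric solution $\Xi$. Let $f_j$ be a smooth compactly supported function on $\mathbb R^N$ that equals $\delta_S^{\mathsf T}\Xi\delta_S$ for $\|\delta\|\le1$. For $\rho<1$,
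$$\mathcal Lf_j=\delta_S^{\mathsf T}B_j\delta_S+O(\rho^3+\rho\|\gamma_T\|_1).$$
By (9), $\kappa_{f_j}=2\,\mathrm{Tr}\{\Xi\Lambda H_{SS}\Lambda\}=\mathrm{Tr}\{B_j\Lambda\}=0$.

Therefore $\Psi_j=\theta_j-(W\theta_S)_j+f_j$ is admissible, with $\kappa_{\Psi_j}=-2\beta_j$. For every $r\in(0,1)$, it satisfies
$$\big|\mathcal L\Psi_j+(M\gamma_T)_j1\{\rho\le r\}\big|\le C_*\big(r\rho^2+r\|\gamma_T\|_1 1\{\rho\le r\}+1\{\rho>r\}\big).$$
Apply Lemma 4 to $\Psi_j$ with accuracy $r$, together with Lemma 5. The latter also gives $|\Psi_j-\theta_j|\le Cu$. The left side of (4) is then at most $C_*r(\|p\|_1+Q)+Cu$. Taking $r\le\eta/C_*$ proves the proposition. ■

## Appendix D: Proofs of Theorems 2 and 3 and Corollary 1

We start with a deterministic lemma. Within a window $(k,l]$, let $p(t)$ denote the partial sum over $(k,t]$.

**Lemma 6.** *Let $Z\subseteq T$ and $e\ge0$. Suppose that $\theta_Z(t)\ge M_{ZZ}\,p_Z(t)-e\mathbf 1$ entrywise for $k\le t<l$. Then $\|p_Z\|_1\le C_*(e+\sqrt\tau)$.*

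*Proof:* Each increment $\Delta p_Z=b\gamma_Z1\{\rho\le r\}$ is nonnegative and has norm at most $b$. Since $\gamma_j\theta_j=1$, it satisfies $\theta_Z^{\mathsf T}\Delta p_Z\le Nb$. Hence
$$\Delta(p_Z^{\mathsf T}M_{ZZ}p_Z)\le(2N+\|M\|)b+2e\|\Delta p_Z\|_1 .$$
Summing and using $M\succ0$ gives $\|p_Z\|_1^2\le C_*(\tau+e\|p_Z\|_1)$, which implies the claim. ■

Below, $\eta$ is small and depends only on the model. We take $b_0$ small enough for Proposition 1 and Lemma 5, and for Lemma 4 applied to the $\theta_i$ with accuracy one. We work on the intersection of their events with that of Lemma 2.

*Proof of Theorem 3(i):* Let $T_+=\{j\in T:\beta_j>0\}$, $Z=T\setminus T_+$ and $\beta_0=\min_{j\in T_+}\beta_j$. Take $2\varepsilon<\|\gamma_{T_+}(0)\|_\infty$, and suppose that $\|\gamma_{T_+}(l)\|_\infty\le\varepsilon$. Let $k<l$ be the last time at which some $j\in T_+$ has $\gamma_j>2\varepsilon$. On the window $(k,l]$,
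$$\|p_{T_+}\|_1\le N(2\varepsilon\tau+1).$$
Since $\beta_Z\le0$ and $\theta_Z(k)>0$, inequality (4) on the windows $(k,t]$ verifies the hypothesis of Lemma 6 with
$$e=C_*\|p_{T_+}\|_1+\eta(\|p\|_1+Q)+Cu .$$
For small $\eta$, we absorb the term $\eta\|p\|_1$ and obtain
$$\|p\|_1\le C_*(\varepsilon\tau+\sqrt\tau+\eta Q)+Cu .$$
This also holds if $Z$ is empty. For $\eta$ small relative to $\beta_0$, entry $j$ of (4) now gives
$$\frac1{2\varepsilon}\le\theta_j(l)-\theta_j(k)\le C_*(\varepsilon\tau+\sqrt\tau)-\beta_0Q+Cu .$$
We have $C_*\sqrt\tau\le1/(4\varepsilon)+C_*^2\varepsilon\tau$. By Cauchy–Schwarz, $\tau^2\le Q\sum n_t\le2KQ$. Therefore
$$\frac1{4\varepsilon}\le C_*\varepsilon\tau-\frac{\beta_0\tau^2}{2K}+Cu\le C_*\varepsilon^2K+Cu. \tag{11}$$
This is false for $u=3K^{1/3}$ and $\varepsilon=c_1K^{-1/3}$ with $c_1$ small, which proves (3). ■

*Proof of Theorem 2:* We first consider any schedule with all $b_l\le\bar b\le b_0$, and any window. Lemma 4 for $\theta_i$, $i\in S$, and Lemma 5 give $\|\sum bg_S\|\le C(Q+u)$. Also,
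$$g_S=(H_{SS}\delta_S+H_{ST}\gamma_T)1\{\rho\le r\}+O(\rho^2),$$
where the implied constant depends on $r$. Hence $\|\sum b\delta\,1\{\rho\le r\}\|\le C(\|p\|_1+Q+u)$. The remaining terms satisfy $\sum b\|\delta\|1\{\rho>r\}\le r^{-2}D\max_l\|\delta(l)\|$. By Lemmas 2 and 5,
$$\Big\|\sum b\delta\Big\|\le C\|p\|_1+C(1+\bar bu)(Q+u). \tag{12}$$
Next, (4) verifies the hypothesis of Lemma 6 with $Z=T$ and $e=\eta\|p\|_1+C(Q+u)$. For small $\eta$, this gives $\|p\|_1\le C(\sqrt\tau+Q+u)$.

Now use the schedule of Theorem 2, with $K$ so large that $\bar b=K^{-1/3}\le b_0$. On $(0,K]$ we have $\tau=K^{2/3}$ and $Q=K^{1/3}$. Taking $u=3K^{1/3}$ and dividing (12) by $\tau$ gives $\|\hat\gamma-\gamma^*\|\le CK^{-1/3}$.

By Cauchy–Schwarz and the moment bound in Lemma 2, the exceptional event contributes $O(1/K)$ to the MSE. The same moment bound covers the finitely many smaller $K$. ■

*Proof of Theorem 3(ii):* Again we may assume that $K$ is large. Take $u=5\log K$ and $\eta\le\min_j|\beta_j|$. On each window $(0,t]$, inequality (4) gives
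$$\theta_T(t)\ge Mp+\big(\eta Q-\eta\|p\|_1-Cu\big)\mathbf 1. \tag{13}$$
Dropping $\eta Q$ and applying Lemma 6 on $(0,K]$ shows that $\|p\|_1\le C\sqrt K$ on all these windows. For $t\ge K_1$, we have $Q\ge b_0^2K_1$. Hence (13) gives $\theta_j(t)\ge cK$ for all $j\in T$.

On the window $(K_1,K]$, it follows that $\|p\|_1\le C$, while $Q\le1$ and $\tau\ge\sqrt K/2$. By (12), the error of the average is at most $Cu^2/\sqrt K$. The exceptional event has probability $O(K^{-4})$, and so contributes $O(1/K)$ to the MSE. ■

*Proof of Corollary 1:* Fix $l_0$ and condition on the first $l_0$ updates. From then on, replace $b_l$ by $\min\{b_l,b_0\}$. The vector $\gamma(l_0)$ is positive, and $b_0$ does not depend on it. Thus Theorem 3(i) applies to each truncation of the modified run. The Borel–Cantelli lemma gives $\liminf K^{1/3}d_K>0$ for that run. On the event $b_l\to0$, the original and modified runs agree for some $l_0$. This proves the first claim.

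For the second, choose a deterministic $l_0$ beyond which $b_l\le b_0$, and condition as before. Square summability gives $\tau_K\triangleq\sum_{l\le K}b_l=o(\sqrt K)$. With $u=1+3\log K$, the first inequality in (11) fails for $\varepsilon=c_1/(\sqrt{\tau_K}+u)$ when $c_1$ is small. The exceptional probabilities are summable. Hence, almost surely, $d_K\ge c/(\sqrt{\tau_K}+u)$ for all large $K$, and $K^{1/4}d_K\to\infty$. ■
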